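# Layered Robust Chinese Remainder Theorem with an Unknown Layer: Lower Bounds for All Moduli and a Sharp Poisson Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layered robust Chinese remainder theorem (RCRT) assigns larger error bounds to smaller inputs, but it uses a different decoder in each layer. We determine how much of this staircase survives when the receiver is not told the layer. We allow any $L\ge2$ real moduli in $(0,1]$, any decoder, and an error-free side-information label with $S$ values. An input $x\in[1,\rho)$ must tolerate all remainder errors below $\frac12(w/(Lx))^{1/(L-1)}$, where $w\le1$. A known layer permits a constant $w$. If every input must be protected, the best $w$ is $\Theta(\rho^{-1/S})$ for fixed $L$. Now let $x$ be log-uniform, let $w=\lambda/\ln\rho$, and fix $L,S,\lambda$. As $\rho\to\infty$, the largest probability that $x$ is protected tends to $\mathbb E\min(Z_\lambda,S)/\lambda$, where $Z_\lambda$ is Poisson with mean $\lambda$. This is strictly below the volume bound. We also find the limit whenever $\log_\rho x$ has a fixed Lipschitz density. For $L=2$, the Fibonacci-type pairs of Yan, Gan, Liu and Hu approach these limits.

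**Index Terms:** Chinese remainder theorem, layered reconstruction, moduli selection, side information, unequal error protection.

## I. Introduction

The Chinese remainder theorem (CRT) recovers a number from its remainders, but a small error in one remainder can ruin the result. The robust CRT [2] recovers the folding integers exactly when every remainder error is below a threshold. It is used in phase unwrapping, undersampled frequency estimation and modulo analog-to-digital converters.

For fixed moduli, the threshold rises as the dynamic range is reduced. This trade-off is known exactly for two moduli [3], for any number of moduli [4], and for channel-dependent error bounds [5]. Yan, Gan, Liu and Hu [1] made it a design tool. They construct pairs of moduli with $K$ robust layers and combine the layers into a staircase of amplitude-dependent error bounds. They interpret the staircase as unequal error protection, similar to companding, and derive a success probability from it. Among their open directions are sharper probabilistic analysis, more than two moduli, and Bayesian priors.

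In each of these works, the decoder is matched to a given range. A receiver that uses the whole staircase must therefore know the layer of the number it is trying to find. This paper measures the value of that knowledge, over all real moduli and all decoders. The contributions are as follows.

- **The layer index cannot be omitted.** In an example from [1], the success probability formula gives more than $0.61$. We show that no decoder that sees only the remainders exceeds $0.483$.
- **Tight bounds when every input is protected.** Let $\rho$ be the ratio of range to modulus bound. With $S$ labels and fixed $L$, the ideal staircase must be lowered by a factor $\Theta(\rho^{1/(S(L-1))})$. Keeping it within a constant factor takes $\Theta(\log\rho)$ labels.
- **A sharp law when some inputs may be lost.** For fixed $L$ and $S$, log-uniform inputs and a fixed outage probability, the factor drops to $\Theta((\log\rho)^{1/(L-1)})$. We find the exact asymptotic constant. For a Lipschitz density of $\log_\rho x$, the limiting performance is the value of a sequential selection problem with Poisson arrivals.

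Section II reviews earlier work. Section III formulates the problem and treats the case without outage. Section IV presents the Poisson law, and Section V concludes. The two theorems are proved in the appendices.

**Notations:** We write $d=L-1$, $\mathbf 1=(1,\dots,1)$ and $t^+=\max(t,0)$. The maximum norm is $\|\cdot\|$ and Lebesgue measure is $|\cdot|$. The Fibonacci numbers are $F_1=F_2=1,F_3=2,\dots$, and $\varphi$ is the golden ratio.

## II. Literature Review

For moduli $m_1,\dots,m_L$, a real $x\ge0$ has folding integers $n_i(x)=\lfloor x/m_i\rfloor$ and remainders $r_i(x)=x-n_i(x)m_i$. The receiver observes $\tilde{\mathbf r}=\mathbf r(x)+\mathbf e$. Reconstruction succeeds if it outputs $\mathbf n(x)$.

### A. Layered RCRT with a Known Layer

**Proposition 1** ([3]; see [1, Prop. 2]). *Let $m_i=m\Gamma_i$ for coprime integers $1<\Gamma_1<\Gamma_2$, with Euclidean remainders $\sigma_1>\dots>\sigma_{K+1}=1$. There are explicit ranges $0=P_0<P_1<\dots<P_{K+1}=m\Gamma_1\Gamma_2$ with the following property. For each $j\ge1$, some decoder succeeds whenever $x\in[0,P_j)$ and $|e_1-e_2|<m\sigma_j/2$.*

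The staircase of [1] takes the value $m\sigma_j/4$ on $[P_{j-1},P_j)$. The seed-one pairs of [1, Thm. 2] are

$$\Gamma_1=\zeta F_{K+2}+F_{K+1},\qquad \Gamma_2=\Gamma_1+F_{K+2},\tag{1}$$

for integers $\zeta\ge2$ and $K\ge1$. For fixed $\zeta$ and $m_2=1$, that theorem gives $P_j=\Theta(\varphi^j)$ and $m\sigma_j=\Theta(\varphi^{-j})$. The staircase is thus of order $1/x$ for $x\ge1$.

For noise independent of $x$, [1, Prop. 4] bounds the success probability from below by

$$\sum_{j=1}^{K+1}\mathbb P\big(|e_1-e_2|<m\sigma_j/2\big)\,\mathbb P\big(P_{j-1}\le x<P_j\big).\tag{2}$$

Its proof chooses the decoder according to the layer that contains $x$.

### B. Unknown Parameters and Poisson Laws

Decoding without a prior size bound has been studied for rational reconstruction [6] and for CRT codes with a few arbitrarily wrong residues [7]. Our decoder shares their idea of trying every size. Blind unwrapping [8] compensates for unknown statistics by using many samples. Here there is one sample, and every remainder is perturbed.

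Poisson limits are known for toral automorphisms [9], random rotations [10] and random lattices [11]. Kim and Neckrasov [12] give a zero–one law for inhomogeneous approximation by an arbitrary fixed matrix. Our converse needs a finite-range inequality with a sharp constant, uniform over all moduli and all sets of protected inputs. We are not aware of an earlier result of that kind.

## III. Layered Reconstruction with Limited Side Information

### A. The Role of the Layer Index

**Proposition 2.** *In the setting of Proposition 1, let $x$ be uniform on $[0,P_{K+1})$. Let $e_1,e_2$ be uniform on $[-\epsilon,\epsilon]$, where $2\epsilon/m$ is a positive integer, and let all three variables be independent. Every decoder that sees only $\tilde{\mathbf r}$ succeeds with probability at most*

$$(1+2\epsilon/m_1)(1+2\epsilon/m_2)\,\mathbb P(|e_1-e_2|<m/2).$$

*Proof.* Let $h$ be the triangular density of $e_1-e_2$. The joint density of $(\mathbf n,\tilde{\mathbf r})$ is at most $h(\tilde r_1-\tilde r_2+n_1m_1-n_2m_2)/P_{K+1}$. This is at most $h^*(\tilde r_1-\tilde r_2)/P_{K+1}$, where $h^*(t)=\max_{k\in\mathbb Z}h(t+km)$. The integral of $h^*$ over one period is $\mathbb P(|e_1-e_2|<m/2)$. Integrate over $\prod_i[-\epsilon,m_i+\epsilon]$ and use $mP_{K+1}=m_1m_2$. ∎

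**Example 1.** The pair $(34,47)$ with $m=1$ is tabulated in [1]. It has $\sigma_j=13,8,5,3,2,1$ and $P_j=102,141,238,376,612,1598$. For $\epsilon=1$, expression (2) equals

$$\big(238+138\cdot\tfrac{15}{16}+236\cdot\tfrac34+986\cdot\tfrac7{16}\big)/1598>0.610.$$

Proposition 2 gives the upper bound $\frac{36\cdot49}{34\cdot47}\cdot\frac7{16}<0.483$. So (2) is not attainable in general without side information.

### B. Problem Formulation

From now on, the moduli are arbitrary reals in $(0,1]$ and the input lies in $[1,\rho)$. In the notation of [1], this means $m_{\max}=1$ and $\rho=N_{\rm th}/m_{\max}$. Put

$$V=\prod_i m_i,\qquad \Lambda=m_1\mathbb Z\times\dots\times m_L\mathbb Z.$$

The error profile of *strength* $w\in(0,1]$ is

$$T(x)=\frac12\Big(\frac{w}{Lx}\Big)^{1/d}\qquad(x\ge1).\tag{3}$$

For $L=2$, this is the shape of the staircase of the pairs (1). Theorem 1 and the remark after it show that $x^{-1/d}$ is the best order with a known layer, for every $L$.

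**Definition 1.** An *$S$-label system* consists of a Borel map $\ell:[1,\rho)\to\{1,\dots,S\}$ and a decoder $D:\mathbb R^L\times\{1,\dots,S\}\to\mathbb Z^L$. An input $x$ is *protected* if

$$D(\mathbf r(x)+\mathbf e,\ell(x))=\mathbf n(x)\quad\text{for all }\|\mathbf e\|<T(x).$$

The case $S=1$ has no side information, while sending the layer index takes $S=K+1$. The protected set is Borel, because failure is a relatively open condition on $x$ once $\ell(x)$ and $\mathbf n(x)$ are fixed.

### C. Separated Moduli

Our constructions use moduli with the following property. The converse results do not assume it.

**Definition 2.** Let $0<c\le1$. The moduli are *$c$-separated* if $L(1+|s|)\|\mathbf e\|^d\ge c$ whenever $s\mathbf 1+\mathbf e\in\Lambda\setminus\{0\}$ and $|s|\le\rho-\frac12$.

Let $Q(x)=\{x\mathbf 1+\mathbf e:\|\mathbf e\|<T(x)\}$. For $c$-separated moduli and $1\le x\le x'<\rho$,

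$$Q(x')\cap(Q(x)+\mathbf z)\ne\emptyset\ \text{ for some }\mathbf z\in\Lambda\setminus\{0\}\quad\Longrightarrow\quad x'/x>c/w.\tag{4}$$

Indeed, $\mathbf z=(x'-x)\mathbf 1+\mathbf e$ with $\|\mathbf e\|<2T(x)$, so $c<Lx'(2T(x))^d=wx'/x$.

**Lemma 1.** *Fix an integer $\zeta\ge2$. The following moduli satisfy $V\ge(1+2/\zeta)^{-d}$ and are $c$-separated, with $c$ depending only on $L$ and $\zeta$:*

*(i) for $L=2$, the moduli $(\Gamma_1/\Gamma_2,1)$ from (1), with any $K$ such that $\Gamma_1\ge\rho$;*

*(ii) for any $L$, the moduli $m_i=(1+2^{i/L}/\zeta)^{-1}$ for $i\le d$, and $m_L=1$.*

*Proof.* Put $\alpha_i=1/m_i$ for $i\le d$. Then $1<\alpha_i<1+2/\zeta\le2$, which gives the bound on $V$. There is $\gamma=\gamma(L,\zeta)\in(0,1]$ such that

$$\max_{i\le d}|q\alpha_i-a_i|\ge\gamma|q|^{-1/d}\qquad(a_i,q\in\mathbb Z,\ 0<|q|<\rho).$$

In (i), $\Gamma_2/\Gamma_1$ has partial quotients at most $\zeta$ and denominator at least $\rho$. The best-approximation property of convergents therefore gives $\gamma=1/(\zeta+2)$. In (ii), the numbers $1,\alpha_1,\dots,\alpha_d$ form a basis of a real number field. Perron's theorem [13, Ch. II] gives the inequality for every such basis and all $q\ne0$.

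Let $s\mathbf 1+\mathbf e=(a_1m_1,\dots,a_dm_d,q)\ne0$ with $|s|\le\rho-\frac12$. Suppose $\|\mathbf e\|<1/4$. Then $|q|<\min(\rho,1+|s|)$ and $\max_i|q\alpha_i-a_i|\le4\|\mathbf e\|<1$. Hence $q\neq0$ and $(1+|s|)\|\mathbf e\|^d\ge(\gamma/4)^d$. The last inequality also holds when $\|\mathbf e\|\ge1/4$, so $c=(\gamma/4)^d$ works. ∎

### D. Protecting Every Input

**Theorem 1** (No outage). *Let $L\ge2$, $S\ge1$ and $\rho\ge2$.*

*(i) For any moduli in $(0,1]$, an $S$-label system that protects all of $[1,\rho)$ at strength $w\le1$ satisfies*

$$w\le2(8L)^{d}\rho^{-1/S}.$$

*(ii) For $c$-separated moduli, such a system exists with $w=c\rho^{-1/S}$.*

The proof is in Appendix A. For fixed $L$, a strength bounded away from zero thus requires $S=\Omega(\log\rho)$, and $S=\lceil\ln\rho\rceil$ suffices.

**Remark.** For $S=1$, the obstruction does not depend on the profile. Let $\rho>3$ and $t=((\rho-1)/2)^{-1/d}$, and suppose the decoder is correct on all noiseless inputs. Dirichlet's theorem, stated in Appendix A, gives a positive multiple $s\le(\rho-1)/2$ of $m_L$ with every $s/m_i$ within $t$ of an integer. One of $x\pm s$ lies in $[1,\rho)$. If no $x/m_i$ is within $t$ of an integer, then $\|\mathbf r(x\pm s)-\mathbf r(x)\|\le t$. An error of size at most $t$ therefore defeats the decoder at $x$, however small $x$ is.

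## IV. Layered Reconstruction with Outage: A Poisson Law

Let $x=\rho^u$, where $u$ has a Lipschitz probability density $p$ on $[0,1]$. The choice $p\equiv1$ is the log-uniform prior, which gives every octave the same weight. Let $\eta$ be the probability that $x$ is protected, so that $1-\eta$ is the outage probability.

The *load* of a design is $w\ln\rho/V$. Up to end effects, it is the volume swept out by the cubes $Q(x)$ divided by the volume of the remainder space.

### A. The Limit Function

For $\lambda>0$, set $U_0=\psi_0=0$ and define $U_1,\dots,U_S$ on $[0,1]$ by

$$-U_k'=\psi_k:=\big(p-\lambda(U_k-U_{k-1})\big)^+,\qquad U_k(1)=0.\tag{5}$$

Put $\Psi(\lambda)=U_S(0)$. The right side of (5) is Lipschitz. Hence the solution is unique and continuous in $\lambda$, and each $\psi_k$ is Lipschitz.

These are the optimality equations of a classical sequential selection problem; compare [14]. Offers arrive as a Poisson process of rate $\lambda$, an offer at time $u$ pays $p(u)/\lambda$, and at most $S$ offers may be accepted. We need only the following standard property.

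**Lemma 2.** *We have $0=\psi_0\le\psi_1\le\dots\le\psi_S$.*

*Proof.* Clearly $\psi_0\le\psi_1$. Assume $\psi_{k-1}\le\psi_k$ and put $H=U_{k+1}-2U_k+U_{k-1}$. Wherever $H>0$, we have $\psi_{k+1}\le\psi_k$, and so $H'=2\psi_k-\psi_{k+1}-\psi_{k-1}\ge0$. Since $H(1)=0$, the function $H$ is never positive. Hence $\psi_k\le\psi_{k+1}$. ∎

### B. Converse and Achievability

**Theorem 2** (Poisson law). *Fix $L\ge2$, $S\ge1$, $\lambda>0$ and a Lipschitz density $p$, and let $\rho\to\infty$.*

*(i) For any moduli in $(0,1]$, every $S$-label system with load at least $\lambda$ has*

$$\eta\le\Psi(\lambda)+\mathcal O\Big(\frac{\ln\ln\rho}{\ln\rho}\Big).$$

*(ii) For $c$-separated moduli and load at most $\lambda$, an explicit $S$-label system has*

$$\eta\ge\Psi(\lambda)-\mathcal O\Big(\frac{\ln\ln\rho}{\ln\rho}\Big).$$

*The implied constants depend only on $L,S,\lambda,p$ and, in (ii), on $c$. The moduli may vary with $\rho$.*

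The proof is in Appendix B. It rests on a dichotomy that holds for all moduli. At a given amplitude scale, the possible observations may occupy a negligible part of the remainder space, and then the scale contributes almost nothing. Otherwise, that scale forces all much smaller and all much larger amplitudes to overlap as if they were independent. Thus no choice of moduli can steer large inputs around the decision regions of small ones.

**Corollary 1** (Optimal moduli). *Under the assumptions of Theorem 2, let $w=\lambda/\ln\rho$. The supremum of $\eta$ over all moduli in $(0,1]$ and all $S$-label systems tends to $\Psi(\lambda)$. Each family in Lemma 1 approaches this value when first $\rho\to\infty$ and then $\zeta\to\infty$.*

*Proof.* Since $V\le1$, every design has load at least $\lambda$. The families in Lemma 1 have load at most $\lambda(1+2/\zeta)^d$. Apply Theorem 2 and the continuity of $\Psi$. ∎

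**Corollary 2** (Log-uniform inputs). *For $p\equiv1$,*

$$\Psi(\lambda)=\frac{\mathbb E\min(Z_\lambda,S)}{\lambda},\qquad Z_\lambda\sim\operatorname{Poisson}(\lambda).$$

*Fix $L$, $S$ and $\delta\in(0,1)$, and let $\lambda_S(\delta)$ solve $\Psi(\lambda)=1-\delta$. The supremum of the strengths attainable with outage at most $\delta$ is*

$$\frac{\lambda_S(\delta)+o(1)}{\ln\rho}\qquad(\rho\to\infty).$$

*Moreover, $\lambda_S(\delta)\sim((S+1)!\,\delta)^{1/S}$ as $\delta\to0$.*

*Proof.* Put $Z=Z_{\lambda(1-u)}$ and $U_k(u)=\mathbb E\min(Z,k)/\lambda$. Then $\lambda(U_k-U_{k-1})=\mathbb P(Z\ge k)$ and $-U_k'=\mathbb P(Z<k)$, so (5) holds. The function $\Psi(\lambda)=\int_0^1\mathbb P(Z_{\lambda u}<S)\,du$ decreases strictly from $1$ to $0$. The formula for the strength follows from Corollary 1, since lowering $w$ only enlarges the protected set. Finally, $1-\Psi(\lambda)=\mathbb E(Z_\lambda-S)^+/\lambda\sim\lambda^S/(S+1)!$ as $\lambda\to0$. ∎

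**Corollary 3** (Least favorable prior). *For $S=1$, the infimum of $\Psi(\lambda)$ over Lipschitz densities is $1/(1+\lambda)$.*

*Proof.* Since $U_1$ is nonincreasing, $-U_1'\ge p-\lambda U_1(0)$. Integrating gives $U_1(0)\ge1/(1+\lambda)$.

Conversely, take $p=(\lambda+q)/(1+\lambda)$, where $q$ is a Lipschitz density supported in $[1-\epsilon,1]$. Then $U_1(1-\epsilon)\le(1+\lambda\epsilon)/(1+\lambda)$. On $[0,1-\epsilon]$, we have $U_1'=0$ wherever $U_1\ge1/(1+\lambda)$. The same upper bound therefore holds for $U_1(0)$. Let $\epsilon\to0$. ∎

**Example 2.** For log-uniform inputs, volume alone gives the limiting bound $\min(1,S/\lambda)$. At $S=\lambda=1$, this allows full protection, whereas the true limit is $1-\exp(-1)\approx0.632$. At outage $\delta=0.01$, we have $\lambda_1\approx0.0201$ and $\lambda_2\approx0.261$. For two moduli, one bit of side information therefore multiplies the limiting error bound by about $13$.

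**Design implications.** Consider the pairs (1) with fixed $\zeta$ and $\rho=\Gamma_1$, so that $K=\Theta(\ln\rho)$.

- Without side information, protecting every input lowers the staircase by a factor exponential in $K$.
- With fixed $S$, log-uniform inputs and a fixed outage probability, the factor is $\Theta(K)$.
- Other moduli cannot improve either order.

## V. Conclusion and Future Work

We determined the cost of an unknown layer for the profile (3), over all real moduli and decoders. Without outage, the bounds match up to a factor depending only on $L$. With outage, they match asymptotically, including the constant, for fixed $L$, $S$ and a fixed Lipschitz density of $\log_\rho x$.

The error term in Theorem 2 decays slowly, so the theorem does not give accurate values for small $K$. Exact results for few layers remain open. So do the corresponding laws for random errors and for blocks of samples that share a layer.

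## Appendix A: Proof of Theorem 1

**Part (i).** Put $R=(\rho/2)^{1/S}$. It suffices to show $w\le(8L)^d/R$. This is trivial if $R\le(8L)^d$, so assume otherwise. Set

$$X_k=2R^k,\qquad t_k=(X_{k+1}-X_k)^{-1/d}.$$

Then $t_{k+1}\le t_k/2$ and $t_0<1/(8L)$.

Dirichlet's theorem [13, Ch. II] states that for real $X>1$ and $\alpha_1,\dots,\alpha_d$, some integer $1\le q\le X$ puts every $q\alpha_i$ within $X^{-1/d}$ of an integer. Apply it to $\alpha_i=m_L/m_i$. For each $0\le k<S$, we obtain a positive multiple $s_k\le X_{k+1}-X_k$ of $m_L$ such that

$$s_k/m_i\in\mathbb Z+\delta_{k,i},\qquad|\delta_{k,i}|\le t_k\quad(1\le i\le L).$$

For each $i$, the set of $x\in[1,2)$ with $x/m_i$ within $2t_0$ of an integer has measure at most $4t_0m_i\lceil1/m_i\rceil\le8t_0<1/L$. Choose $y_0\in[1,2)$ outside these $L$ sets, and put $y_{k+1}=y_k+s_k$. Then $y_k<X_k\le\rho$ for $0\le k\le S$, and the integers $n_L(y_k)$ are distinct.

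The partial sums of the $\delta_{k,i}$ are at most $2t_0$ in absolute value, so no remainder wraps around. For $k<l$, this gives

$$|r_i(y_l)-r_i(y_k)|=m_i\Big|\sum_{k\le j<l}\delta_{j,i}\Big|\le2t_k.$$

Two of the $S+1$ inputs, say $y_k$ and $y_l$ with $k<l$, have the same label. If $T(y_k)>2t_k$, the decoder must map $\mathbf r(y_l)$ to both $\mathbf n(y_k)$ and $\mathbf n(y_l)$, which is impossible. Hence $T(X_k)\le T(y_k)\le2t_k$, and

$$w=LX_k(2T(X_k))^d\le\frac{L4^d}{R-1}\le\frac{(8L)^d}{R}.$$

**Part (ii).** Give label $k$ to $[\rho^{(k-1)/S},\rho^{k/S})$. Two inputs with the same label have ratio below $\rho^{1/S}=c/w$. By (4), they can produce the same observation only if their folding vectors agree. The required decoder therefore exists. ∎

## Appendix B: Proof of Theorem 2

Protection is monotone in $w$, so in both parts we may assume $w=\lambda V/\ln\rho$. Take $\rho$ large and put

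$$J=\lceil\ln\rho\rceil,\quad u_j=j/J,\quad x_j=\rho^{u_j},\quad I_j=[x_{j-1},x_j),\quad g=\lceil5d\log_2J\rceil+1.$$

Then $2\le x_j/x_{j-1}\le3$ and $w/V=\mathcal O(1/J)$. We must prove both bounds with error $\mathcal O(g/J)$.

We write $\pi(A)$ for the prior probability of $A\subset[1,\rho)$. The symbols $\mathbb P$ and $\mathbb E$ now refer to a uniform point $y$ of the torus $\mathbb T=\mathbb R^L/\Lambda$. For $W\subset\mathbb R^L$, let $N_W(y)$ count the points of $W$ in the coset $y$. Thus $\mathbb EN_W=|W|/V$.

### Preliminaries

Let $\operatorname{mid}\mathbf v=(\max_iv_i+\min_iv_i)/2$. For a bounded Borel set $A\subset[1,\infty)$, define its *tube* and its *core* by

$$W(A)=\bigcup_{x\in A}Q(x),\qquad C(A)=\{\mathbf v:\operatorname{mid}\mathbf v\in A,\ \mathbf v\in Q(\operatorname{mid}\mathbf v)\}.$$

The core lies in the tube, and disjoint sets have disjoint cores.

**Lemma 3.** *Let $I=[a,b)$ with $a\ge1$, and let $\triangle$ denote symmetric difference.*

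*(a) $|C(A)|=w\int_Adx/x$.*

*(b) $|W(I)|\le w\ln(b/a)+w/a$.*

*(c) If $A\subset[1,b)$, then $|W(A)\triangle(W(A)+\mathbf e)|\le L\|\mathbf e\|\,|W(A)|/T(b)$.*

*(d) $|W(I)\triangle(W(I)+s\mathbf 1)|\le2w(1+|s|)/a$.*

*Proof.* (a) Under Lebesgue measure, the pair $(x,t)=(\operatorname{mid}\mathbf v,\max v_i-\min v_i)$ has density $Ld\,t^{d-1}$. Integrating over $0<t<2T(x)$ gives $L(2T(x))^d=w/x$.

(b) We have $|Q(a)|\le w/a$. For $x<x'$, we also have $|Q(x')\setminus Q(x)|\le L(2T(x))^d(x'-x)=w(x'-x)/x$. Sum these bounds along a dyadic partition of $I$. As the partition is refined, the finite unions of open cubes increase to $W(I)$.

(c) A line parallel to a coordinate axis meets $W(A)$ in intervals of length at least $2T(b)$. A shift by $t$ along that axis changes this section by at most $|t|/T(b)$ times its measure. Integrate over the lines and sum over the $L$ axes.

(d) We may take $s\ge0$. For $x\ge a+s$, we have $Q(x)-s\mathbf 1\subset Q(x-s)$. Hence $(W(I)-s\mathbf 1)\setminus W(I)$ lies in a translate of $W([a,a+s))$. Apply (b) and double the result. ∎

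Write $W_j=W(I_j)$, $C_j=C(I_j)$, $M_j=N_{W_j}$ and $\bar M_j=\min(M_j,S)$. Lemma 3 and the Lipschitz property of $p$ give

$$\frac{|C_j|}V=\frac\lambda J,\qquad\sum_j\frac{|W_j\setminus C_j|}V\le\frac{2w}V=\mathcal O(1/J),\tag{6}$$

$$\pi(A)=\frac1\lambda\sum_jp(u_j)\frac{|C(A\cap I_j)|}V+\mathcal O(1/J).\tag{7}$$

Call an index $h$ *regular* if $\mathbb P(M_h\ge1)\ge J^{-2}$. The next lemma shows that one regular index decouples the scales on its two sides. Its use of two complementary directions follows the idea of Hopf's argument in ergodic theory.

**Lemma 4.** *Let $h$ be regular, with $0\le i\le h-g$ and $h+g\le j\le J$. Let $f:\mathbb T\to[0,1]$ be a function of at most $J$ counts $N_{W(A)}$, each with $A\subset[1,x_i)$. Then*

$$\mathbb E[f\bar M_j]=\mathbb Ef\cdot\mathbb E\bar M_j+\mathcal O(J^{-2}).$$

*Proof.* The compact convex set

$$B=\{s\mathbf 1+\mathbf e:|s|\le x_h,\ \|\mathbf e\|\le T(x_{h-1})\}$$

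contains $W_h$, so its image in $\mathbb T$ has probability at least $J^{-2}$. Kneser's inequality [15] states that $\mathbb P(X+Y)\ge\min(1,\mathbb P(X)+\mathbb P(Y))$ for nonempty compact $X,Y\subset\mathbb T$. Hence the image of $J^2B=B+\dots+B$ has full measure. It is compact, so it equals $\mathbb T$.

Every $z\in\mathbb T$ thus has a representative $s\mathbf 1+\mathbf e$ with $|s|\le J^2x_h$ and $\|\mathbf e\|\le J^2T(x_{h-1})$. Since $|W([1,\rho))|/V=\mathcal O(1)$, parts (c) and (d) of Lemma 3 give

$$\mathbb E|f(y-\mathbf e)-f(y)|=\mathcal O(J^32^{-(g-1)/d}),\qquad\mathbb E|\bar M_j(y+s\mathbf 1)-\bar M_j(y)|=\mathcal O(J^22^{-g}).$$

Both quantities are $\mathcal O(J^{-2})$. Therefore, uniformly in $z$,

$$\mathbb E[f(y)\bar M_j(y+z)]=\mathbb E[f(y-\mathbf e)\bar M_j(y+s\mathbf 1)]=\mathbb E[f\bar M_j]+\mathcal O(J^{-2}).$$

The average of the left side over $z$ is $\mathbb Ef\cdot\mathbb E\bar M_j$. ∎

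Both parts of the theorem use the following identity. Let $S=\kappa_0\ge\kappa_1\ge\dots\ge\kappa_J\ge0$ be integer-valued measurable functions on $\mathbb T$. Put $b_j=\kappa_{j-1}-\kappa_j$ and

$$G_j=p(u_j)b_j-\lambda\big(U_{\kappa_{j-1}}(u_j)-U_{\kappa_j}(u_j)\big).$$

By (5), $U_k(u_{j-1})-U_k(u_j)=\psi_k(u_j)/J+\mathcal O(J^{-2})$. The sequence $\mathbb EU_{\kappa_j}(u_j)$ starts at $\Psi(\lambda)$ and ends at $0$. Summing its increments gives

$$\frac1\lambda\sum_jp(u_j)\mathbb Eb_j=\Psi(\lambda)+\frac1\lambda\sum_j\Big(\mathbb EG_j-\frac\lambda J\mathbb E\psi_{\kappa_{j-1}}(u_j)\Big)+\mathcal O(1/J).\tag{8}$$

### Part (i): Converse

Let $A$ be the protected set of an arbitrary system.

**1) Removing inputs near a fold.** Call $x$ *interior* if $T(x)\le r_i(x)\le m_i-T(x)$ for all $i$. Put $\mu=\min_im_i$ and $\tau_j=T(x_j)$. We claim that the protected inputs that are not interior fill a fraction $\mathcal O(\min(\tau_j/\mu,\mu/\tau_j))$ of $I_j$.

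The bound $\mathcal O(\tau_j/\mu)$ holds because $|I_j|\ge1$ and such inputs lie within $3\tau_j$ of a multiple of some $m_i$.

For the other bound, split $I_j$ into $\mathcal O(|I_j|/\tau_j)$ half-open intervals of length at most $\tau_j$. Cut each one at the multiples of those moduli that exceed $\tau_j$, which gives at most $L+1$ pieces. On a piece, any two remainder vectors are less than $\tau_j$ apart. Protected inputs in the piece with the same label therefore share a folding vector, so they lie in an interval of length $\mu$. Each piece thus has protected measure at most $S\mu$, which proves the claim.

The $\tau_j$ decrease geometrically, so these fractions sum to $\mathcal O(1)$. The prior density on $I_j$ is $\mathcal O(1/(J|I_j|))$. Deleting the non-interior inputs from $A$ therefore costs $\mathcal O(1/J)$ in $\pi(A)$.

For interior $x$ and $\mathbf v=x\mathbf 1+\mathbf e\in Q(x)$, the observation $\mathbf r(x)+\mathbf e$ is the representative of $\mathbf v+\Lambda$ in $\prod_i[0,m_i)$. If $x$ is protected, this coset and the label determine $\mathbf n(x)$, and hence $\mathbf v$. After the deletion, we therefore have

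$$N_{W(A)}\le S\quad\text{on }\mathbb T.\tag{9}$$

**2) Removing irregular scales.** The images of the $W_j$ with irregular $j$ have total probability at most $1/J$. By (9), the sum of $|C(A\cap I_j)|/V$ over these $j$ is at most $S/J$. Delete these $I_j$ from $A$. By (7), the cost is again $\mathcal O(1/J)$.

**3) Bounding what remains.** Put $\kappa_j=S-N_{W(A\cap[1,x_j))}$. Then $0\le b_j\le\bar M_j$, and $b_j=0$ for irregular $j$. A point of $C(A\cap I_j)$ is counted by $b_j$ unless it lies in $W_i\setminus C_i$ for some $i<j$. The cores are disjoint, so (6) and (7) give

$$\pi(A)\le\frac1\lambda\sum_jp(u_j)\mathbb Eb_j+\mathcal O(1/J).$$

It remains to bound the sum on the right of (8). Its irregular terms are nonpositive. List the regular indices as $j_1<j_2<\cdots$. For $j=j_t$, put $i=j_{t-2g}$ if $t>2g$, and $i=0$ otherwise. Lemma 2 gives

$$G_j\le\sum_{k=\kappa_j+1}^{\kappa_{j-1}}\psi_k(u_j)\le\bar M_j\,\psi_{\kappa_i}(u_j).$$

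If $i=0$, the last factor is constant. Otherwise, Lemma 4 applies with $h=j_{t-g}$, since the $\psi_k$ are bounded. In both cases,

$$\mathbb EG_j\le\mathbb EM_j\cdot\mathbb E\psi_{\kappa_i}(u_j)+\mathcal O(J^{-2}).$$

By (6), it follows that

$$\mathbb EG_j-\frac\lambda J\mathbb E\psi_{\kappa_{j-1}}(u_j)\le\mathcal O\Big(\frac{\mathbb E(\kappa_i-\kappa_{j-1})}J+\frac{|W_j\setminus C_j|}V+\frac1{J^2}\Big).$$

Each $b_l$ occurs in $\kappa_i-\kappa_{j-1}$ for at most $2g$ regular indices $j$, and $\sum_lb_l\le S$. The right sides therefore sum to $\mathcal O(g/J)$. With (8), this proves part (i).

### Part (ii): Achievability

For large $\rho$, we have $w\le c/3$. Then (4) gives $M_j\in\{0,1\}$, and (6) shows that every index is regular.

**1) The system.** Start from $\kappa_0=S$ and define, on $\mathbb T$,

$$b_j=\begin{cases}M_j,&\psi_{\kappa_{j-1}}(u_j)>0,\\0,&\text{otherwise},\end{cases}\qquad\kappa_j=\kappa_{j-1}-b_j.$$

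Since $\psi_0=0$, we have $\kappa_j\ge0$. Give $x\in I_j$ the label $\max(1,\kappa_{j-1}(x\mathbf 1))$.

On input $(\tilde{\mathbf r},\ell)$, the decoder puts $y=\tilde{\mathbf r}+\Lambda$. It looks for an index $j$ with $b_j(y)=1$ and $\kappa_{j-1}(y)=\ell$; there is at most one. It then takes the unique $\mathbf v\in W_j$ in the coset $y$ and outputs $n_i=(v_i-\tilde r_i)/m_i$. If there is no such index, it outputs $0$.

**2) Nearby scales rarely overlap.** We show that

$$\sum_{0<j-i\le2g}\mathbb E[M_iM_j]=\mathcal O(g/J).\tag{10}$$

For $i<j$, we have $\mathbb E[M_iM_j]=V^{-1}\sum_{\mathbf z\in\Lambda}|W_j\cap(W_i+\mathbf z)|$. The term $\mathbf z=0$ vanishes unless $j=i+1$. In that case, the intersection lies in $(W_i\setminus C_i)\cup(W_j\setminus C_j)$. By (6), these terms total $\mathcal O(1/J)$.

Now put $\tau=T(x_{i-1})$, which is at most $1/8$ for large $\rho$, and $t=(c/(2Lx_j))^{1/d}$. If some nonzero $\mathbf z$ contributes, then (4) gives $t<2\tau$. Every contributing vector satisfies

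$$-2\tau<z_L<x_j-1+2\tau,\qquad\|\mathbf z-z_L\mathbf 1\|\le4\tau.$$

Apply Definition 2 to the difference of two such vectors. It shows that the points $\mathbf z-z_L\mathbf 1$ are at least $t$ apart. They lie in a $d$-dimensional cube of side $8\tau$, so their number is at most $(10\tau/t)^d=\mathcal O(wx_j/x_i)$.

On $W_i+\mathbf z$, the last coordinate ranges over an interval of length at most $x_i$. Each slice of $W_j$ with fixed last coordinate has volume at most $(4T(x_{j-1}))^d=\mathcal O(w/x_j)$. Each intersection therefore has volume $\mathcal O(wx_i/x_j)$. The nonzero vectors contribute $\mathcal O(w^2/V)=\mathcal O(J^{-2})$ per pair $(i,j)$, which proves (10).

The same proof gives (10) for the profile $3T$, whose strength is $3^dw$.

**3) Value of the rule.** By construction, $G_j=M_j\psi_{\kappa_{j-1}}(u_j)$. Put $i=\max(j-2g,0)$. We have $\kappa_{j-1}=\kappa_i$ unless $M_l=1$ for some $i<l<j$. Therefore

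$$\mathbb EG_j\ge\mathbb E[M_j\psi_{\kappa_i}(u_j)]-\mathcal O\Big(\sum_{i<l<j}\mathbb E[M_lM_j]\Big).$$

The function $\kappa_i$ depends only on $M_1,\dots,M_i$. It is constant if $i=0$, and otherwise Lemma 4 applies with $h=j-g$. Using (6) and Lemma 2, we get

$$\mathbb E[M_j\psi_{\kappa_i}(u_j)]\ge\frac\lambda J\mathbb E\psi_{\kappa_{j-1}}(u_j)-\mathcal O(J^{-2}).$$

Now (8) and (10) give

$$\frac1\lambda\sum_jp(u_j)\mathbb Eb_j\ge\Psi(\lambda)-\mathcal O(g/J).\tag{11}$$

**4) Passing to worst-case errors.** Let $W_i^\pm$ be the tubes over $I_i$ for the profiles $(1\pm1/J)T$, and let $W_i^*$ be the tube for $3T$. Let $Y\subset\mathbb T$ be the union of

- the images of all sets $W_i^+\setminus W_i^-$, and
- the intersections of the images of $W_i^*$ and $W_j^*$, for $0<j-i<g$.

Parts (a) and (b) of Lemma 3 give $|W_i^+\setminus W_i^-|=\mathcal O(w/J+w/x_i)$. Together with (10) for $3T$, this gives $\mathbb P(Y)=\mathcal O(g/J)$.

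Take $\mathbf v\in C_j$ whose image $y$ lies outside $Y$, and put $x=\operatorname{mid}\mathbf v$. Every point of $Q(x)$ is within $2T(x)$ of $\mathbf v$. We claim that each $M_i$ with $i<j$ is constant on $Q(x)$.

- Suppose $j-g<i<j$. If $Q(x)$ met $W_i+\Lambda$, then $\mathbf v$ would lie in $W_i^*+\Lambda$ and in $W_j^*$, contrary to $y\notin Y$. So $M_i=0$ on $Q(x)$.
- Suppose $i\le j-g$. Then $2T(x)\le T(x_i)/J$. Since $y\notin Y$, either $\mathbf v\in W_i^-+\Lambda$ or $\mathbf v\notin W_i^++\Lambda$. In the first case $M_i=1$ on $Q(x)$, and in the second $M_i=0$ there.

Also $M_j=1$ on $Q(x)$. If $b_j(y)=1$, it follows that $b_j=1$ and $\kappa_{j-1}=\ell(x)$ throughout $Q(x)$. The decoder then returns $\mathbf n(x)$ for every admissible error, so $x$ is protected.

The protected set $A$ therefore satisfies

$$\frac{|C(A\cap I_j)|}V\ge\mathbb Eb_j-\mathbb E[b_j1_Y]-\frac{|W_j\setminus C_j|}V.$$

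Since $\sum_jb_j\le S$, the subtracted terms total $\mathcal O(g/J)$. Equations (7) and (11) give $\pi(A)\ge\Psi(\lambda)-\mathcal O(g/J)$, which proves part (ii). ∎
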